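# On the equivalence of the direct and decomposed relaxations for the resource-constrained modulo scheduling problem: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** The resource-constrained modulo scheduling problem (RCMSP) models the software pipelining of a loop. For a fixed period, and a horizon that is a multiple of this period, it has two standard integer linear programming (ILP) formulations, called direct and decomposed. Each has a basic and a strengthened version. A theorem of Ayala and Artigues states that, in both versions, the two linear programming (LP) relaxations have the same value. We give a short, self-contained proof by converting fractional solutions explicitly. One direction adds up shifted partial sums, and the other truncates partial sums to the interval $[0,1]$. No integrality property of a polyhedron is used.

**Keywords** modulo scheduling, time-indexed formulations, linear programming relaxation, projection

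## 1 Introduction

In cyclic scheduling, a finite family of tasks is repeated indefinitely under precedence and resource restrictions. Modulo scheduling is the case where all tasks recur with one integer period. Compilers use it to overlap the iterations of a loop, and we refer to [3, 8, 12] for this background.

Once the period is fixed, the RCMSP can be written as an ILP in two ways, both descending from the time-indexed model of Pritsker *et al.* [11]. Dupont de Dinechin [8] uses a binary variable for each possible start time, and strengthens the precedence constraints in the manner of Christofides *et al.* [6]. Eichenberger and Davidson [9] divide the start time by the period, and use binary variables for the remainder only. Their strengthening builds on the work of Chaudhuri *et al.* [5].

The equality of the resulting LP bounds is due to Ayala and Artigues [2, Theorems 1 and 2], whose proof is the only earlier one we know of. They first extend all the formulations to a common space. For the strengthened formulations, which are the difficult case, they then rewrite the precedence constraints, make two changes of variables and argue that two matrices are totally unimodular.

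This paper proves both theorems under the same hypotheses, without extended formulations, unimodularity or extreme points. The two families of strengthened constraints turn out to be one inequality applied to two functions. Each function is obtained from the other by an operation that preserves inequalities, namely a sum or a truncation.

The two functions are not new. The first consists of the usual step variables of project scheduling [1, 10]. The second is a fractional version of the counters of timed event graphs [4]. It is implicit in the constraints of [9], and Conforti *et al.* [7] use similar variables for mixed-integer difference constraints. The linear map (13) below comes from [2], and sums of the form (17) appear in Appendix III of that paper. Our contribution is the truncation formula (18), which reverses this map while preserving the strengthened constraints.

Section 2 fixes the notation. Section 3 recalls the formulations and compares their relaxations, and Section 4 concludes. The complete proofs are in Appendices I to III.

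## 2 Problem Statement

Fix positive integers $\lambda$ and $K$, and let $T=K\lambda$. There are $n$ tasks of unit duration. Task $i$ is given a time $\sigma_i\in\{0,\dots,T-1\}$, and its instances start at $\sigma_i,\ \sigma_i+\lambda,\ \sigma_i+2\lambda,\dots$

Each pair $(i,j)$ of a set $E$ carries a latency $\theta_i^j\in\mathbb N$ and a distance $\omega_i^j\in\mathbb N$. Writing $d_{ij}=\theta_i^j-\lambda\omega_i^j$, an integer of either sign, we require

$$\sigma_i+d_{ij}\le\sigma_j\qquad\forall (i,j)\in E. \tag{1}$$

Task $i$ uses $b_i^s$ units of resource $s$, whose capacity is $B_s$. We therefore also require

$$\sum_{i:\ \sigma_i \bmod \lambda=\tau} b_i^s\le B_s\qquad\forall s,\ \forall\tau\in\{0,\dots,\lambda-1\}. \tag{2}$$

The objective is to minimize $\sum_i w_i\sigma_i$, where the weights $w_i$ are arbitrary. Throughout, $t \bmod \lambda$ lies in $\{0,\dots,\lambda-1\}$, even for negative $t$, and empty sums are zero.

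## 3 The two ILP formulations of the RCMSP

We write down the LP relaxations only. The ILPs are recovered by requiring all variables to be integers.

### 3.1 Direct formulation [8]

Variable $x_i^t$, for $0\le t<T$, indicates that $\sigma_i=t$. We put $x_i^t=0$ for all other integers $t$. The relaxation of (direct) is

$$\min\ \sum_{i=1}^n w_i\sum_{t=0}^{T-1}t\,x_i^t \tag{3}$$

$$x_i\ge0,\qquad \sum_{t=0}^{T-1}x_i^t=1\qquad\forall i \tag{4}$$

$$\sum_{t=0}^{T-1}t\,x_i^t+d_{ij}\le\sum_{t=0}^{T-1}t\,x_j^t\qquad\forall(i,j)\in E \tag{5}$$

$$\sum_{i=1}^n b_i^s\sum_{q=0}^{K-1}x_i^{\tau+q\lambda}\le B_s\qquad\forall s,\ \forall\tau\in\{0,\dots,\lambda-1\}. \tag{6}$$

In (direct+), the disaggregated constraints below take the place of (5):

$$\sum_{h\ge t}x_i^h+\sum_{h<t+d_{ij}}x_j^h\le1\qquad\forall(i,j)\in E,\ \forall t\in\{0,\dots,T-1\}. \tag{7}$$

### 3.2 Decomposed formulation [9]

Variable $k_i$ stands for $\lfloor\sigma_i/\lambda\rfloor$, and $y_i^\tau$ indicates that $\sigma_i\bmod\lambda=\tau$. The relaxation of (decomp) is

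$$\min\ \sum_{i=1}^n w_i\Big(\sum_{\tau=0}^{\lambda-1}\tau y_i^\tau+\lambda k_i\Big) \tag{8}$$

$$y_i\ge0,\qquad\sum_{\tau=0}^{\lambda-1}y_i^\tau=1,\qquad 0\le k_i\le K-1\qquad\forall i \tag{9}$$

$$\sum_{\tau=0}^{\lambda-1}\tau y_i^\tau+\lambda k_i+d_{ij}\le\sum_{\tau=0}^{\lambda-1}\tau y_j^\tau+\lambda k_j\qquad\forall(i,j)\in E \tag{10}$$

$$\sum_{i=1}^n b_i^s\,y_i^\tau\le B_s\qquad\forall s,\ \forall\tau\in\{0,\dots,\lambda-1\}. \tag{11}$$

In (decomp+), the structured constraints take the place of (10). For all $(i,j)\in E$ and $\tau\in\{0,\dots,\lambda-1\}$, they read

$$\sum_{h=\tau}^{\lambda-1}y_i^h+\sum_{h=0}^{(\tau+\theta_i^j-1)\bmod\lambda}y_j^h+k_i-k_j\le\omega_i^j-\Big\lfloor\frac{\tau+\theta_i^j-1}{\lambda}\Big\rfloor+1. \tag{12}$$

### 3.3 Comparison of LP relaxations

Let $P(\text{form})$ be the feasible set of the relaxation of a formulation (form). Let $\tilde z^*(\text{form})$ be its optimal value, taken as $+\infty$ if this set is empty.

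Let $X$ be the set defined by (4) and $Y$ the set defined by (9). Taking remainders and quotients gives a linear map $\pi:X\to Y$, where $\pi(x)=(y,k)$ means

$$y_i^\tau=\sum_{q=0}^{K-1}x_i^{\tau+q\lambda},\qquad k_i=\sum_{h=0}^{T-1}\lfloor h/\lambda\rfloor\,x_i^h. \tag{13}$$

To any $x\in X$ we attach functions $F_i$ on $\mathbb Z$, and to any $(y,k)\in Y$ functions $G_i$ on $\mathbb Z$:

$$F_i(t)=\sum_{h<t}x_i^h, \tag{14}$$

$$G_i(\tau+q\lambda)=q-k_i+\sum_{h=0}^{\tau-1}y_i^h\qquad(q\in\mathbb Z,\ 0\le\tau\le\lambda). \tag{15}$$

The two expressions that (15) gives at a multiple of $\lambda$ agree, because $y_i$ sums to 1. It follows at once that

$$G_i(t+1)-G_i(t)=y_i^{\,t\bmod\lambda},\qquad G_i(t+\lambda)=G_i(t)+1. \tag{16}$$

For an integer schedule, $F_i(t)$ tells whether the first instance of task $i$ starts before $t$. For $t\ge T$, the value $G_i(t)$ counts all its instances that start before $t$.

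**Lemma 1** *Let $x\in X$ and $(y,k)\in Y$.*

*(a) $x$ satisfies (7) if and only if $F_j(t+d_{ij})\le F_i(t)$ for all $(i,j)\in E$ and $t\in\mathbb Z$.*

*(b) $(y,k)$ satisfies (12) if and only if $G_j(t+d_{ij})\le G_i(t)$ for all $(i,j)\in E$ and $t\in\mathbb Z$.*

*(c) $\pi(x)=(y,k)$ if and only if*

$$G_i(t)=\sum_{q\ge0}F_i(t-q\lambda)\qquad\forall i,\ \forall t\ge T. \tag{17}$$

**Proof** Each part is checked by substituting the definitions. See Appendix I. ∎

The first instance has started exactly when the count has reached 1. This suggests recovering $F_i$ from $G_i$ by the truncation $\varphi(u)=\min(1,\max(0,u))$.

**Lemma 2** *For $(y,k)\in Y$, define*

$$x_i^t=\varphi(G_i(t+1))-\varphi(G_i(t)). \tag{18}$$

*Then $x\in X$, its functions (14) are $F_i=\varphi\circ G_i$, and $\pi(x)=(y,k)$.*

**Proof** The differences (18) telescope, and (17) follows by cutting $G_i(t)$ into unit slices. See Appendix I. ∎

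As an illustration, take the data $\lambda=3$, $K=4$, $y_i=(0.2,\,0.3,\,0.5)$, $k_i=2.4$ used in [2]. At $t=7,\dots,11$, the function $G_i$ takes the values $-0.2,\ 0.1,\ 0.6,\ 0.8,\ 1.1$. Truncation turns them into $0,\ 0.1,\ 0.6,\ 0.8,\ 1$. Thus $(x_i^7,\dots,x_i^{10})=(0.1,\,0.5,\,0.2,\,0.2)$, and the other entries vanish.

**Theorem 1** *For fixed $\lambda$ and $T=K\lambda$, the map $\pi$ sends $P(\text{direct})$ onto $P(\text{decomp})$ and preserves the objective. In particular,*

$$\tilde z^*(\text{direct})=\tilde z^*(\text{decomp}).$$

**Proof** The map $\pi:X\to Y$ is onto by Lemma 2, and the remaining constraints and the objectives correspond under (13). See Appendix II. ∎

We now come to the main result, which concerns the strengthened formulations.

**Theorem 2** *For fixed $\lambda$ and $T=K\lambda$, the map $\pi$ sends $P(\text{direct+})$ onto $P(\text{decomp+})$ and preserves the objective. In particular,*

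$$\tilde z^*(\text{direct+})=\tilde z^*(\text{decomp+}).$$

**Proof** Summing the inequalities of Lemma 1(a) gives those of Lemma 1(b). Applying $\varphi$ to the latter gives the former. See Appendix III. ∎

The choice of preimage matters in Theorem 2. Take $\lambda=1$, $K=3$, two tasks, no resources and $E=\{(1,2)\}$ with $\theta_1^2=\omega_1^2=1$. Then (12) reduces to $k_1\le k_2$. The point $x_1=(\frac12,0,\frac12)$, $x_2=(0,1,0)$ has $k_1=k_2=1$, yet it violates (7) at $t=2$.

This point is also the only one in $X$ with $x_1^1=x_2^0=x_2^2=0$ and $k_1=k_2$. It is therefore a fractional vertex of $\{x\in X:\pi(x)\text{ satisfies (12)}\}$. So the intermediate assertion of [2, Appendix III] that this polytope has 0–1 vertices does not hold as stated. Our proof does not use that assertion, and it shows that the theorem of [2] is correct.

## 4 Summary and Conclusions

For a fixed period $\lambda$ and horizon $K\lambda$, each decomposed relaxation is the image of the corresponding direct relaxation under a linear map that preserves the objective. Formula (18) gives a feasible preimage in the basic and the strengthened case alike. It reproduces $(y,k)$ exactly, so the equivalence persists when the resource constraints are replaced, in both models, by any condition on $(y,k)$.

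## Appendix I - Proofs of Lemmas 1 and 2

**Proof of Lemma 1** Each $F_i$ is nondecreasing, equals 0 for $t\le0$ and equals 1 for $t\ge T$.

(a) The left-hand side of (7) is $1-F_i(t)+F_j(t+d_{ij})$, so (7) is the stated inequality for $0\le t<T$. For $t\ge T$ the inequality is automatic. For $t<0$ it follows from the case $t=0$, since $F_j(t+d_{ij})\le F_j(d_{ij})\le F_i(0)=0$.

(b) Write $\tau+\theta_i^j-1=r+q\lambda$ with $0\le r<\lambda$. By (15), the left-hand side of (12) is $1-G_i(\tau)+G_j(\tau+\theta_i^j)-q$, while its right-hand side is $\omega_i^j-q+1$. So (12) reads $G_j(\tau+\theta_i^j)-\omega_i^j\le G_i(\tau)$, which by (16) is $G_j(\tau+d_{ij})\le G_i(\tau)$. The difference $G_j(t+d_{ij})-G_i(t)$ has period $\lambda$, so the range $0\le\tau<\lambda$ accounts for all integers.

(c) Let $S_i(t)$ be the sum in (17), which has finitely many nonzero terms. The variable $x_i^h$ occurs in $S_i(T)$ once for each $q\ge0$ with $h<(K-q)\lambda$, that is, $K-\lfloor h/\lambda\rfloor$ times. Hence

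$$S_i(T)=K-\sum_{h=0}^{T-1}\lfloor h/\lambda\rfloor x_i^h,\qquad\text{whereas}\qquad G_i(T)=K-k_i.$$

For $t\ge T$ and $\tau=t\bmod\lambda$,

$$S_i(t+1)-S_i(t)=\sum_{q\ge0}x_i^{t-q\lambda}=\sum_{q=0}^{K-1}x_i^{\tau+q\lambda},\qquad\text{whereas}\qquad G_i(t+1)-G_i(t)=y_i^\tau.$$

Thus (13) says exactly that $S_i$ and $G_i$ agree at $T$ and have the same increments from there on. ∎

**Proof of Lemma 2** The function $G_i$ is nondecreasing, with $G_i(0)=-k_i\le0$ and $G_i(T)=K-k_i\ge1$. So $\varphi\circ G_i$ is nondecreasing, equals 0 for $t\le0$ and equals 1 for $t\ge T$. Its increments (18) therefore define a point $x\in X$ with $F_i=\varphi\circ G_i$.

Every real $u\ge0$ satisfies $u=\sum_{q\ge0}\varphi(u-q)$, as the terms are $\lfloor u\rfloor$ ones, then $u-\lfloor u\rfloor$, then zeros. For $t\ge T$, taking $u=G_i(t)$ and using (16) gives

$$G_i(t)=\sum_{q\ge0}\varphi\big(G_i(t)-q\big)=\sum_{q\ge0}\varphi\big(G_i(t-q\lambda)\big)=\sum_{q\ge0}F_i(t-q\lambda).$$

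By Lemma 1(c), $\pi(x)=(y,k)$. ∎

## Appendix II - Proof of Theorem 1

**Proof of Theorem 1** Let $x\in X$ and $(y,k)=\pi(x)$. Since $t=(t\bmod\lambda)+\lambda\lfloor t/\lambda\rfloor$, we have

$$\sum_{t=0}^{T-1}t\,x_i^t=\sum_{\tau=0}^{\lambda-1}\tau y_i^\tau+\lambda k_i .$$

So the objectives (3) and (8) are equal, and (5) is equivalent to (10). By (13), constraints (6) and (11) are also equivalent. As $\pi:X\to Y$ is onto by Lemma 2, the theorem follows. ∎

## Appendix III - Proof of Theorem 2

**Proof of Theorem 2** By Appendix II, the objectives and the resource constraints correspond under $\pi$. Only (7) and (12) remain to be compared.

Let $x\in P(\text{direct+})$ and $(y,k)=\pi(x)$. For $(i,j)\in E$ and every $t$ with $\min(t,\,t+d_{ij})\ge T$, parts (a) and (c) of Lemma 1 give

$$G_j(t+d_{ij})=\sum_{q\ge0}F_j(t-q\lambda+d_{ij})\le\sum_{q\ge0}F_i(t-q\lambda)=G_i(t).$$

The difference $G_j(t+d_{ij})-G_i(t)$ has period $\lambda$, so it is nonpositive for all $t\in\mathbb Z$. By Lemma 1(b), $(y,k)\in P(\text{decomp+})$.

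Conversely, let $(y,k)\in P(\text{decomp+})$, and let $x$ be its preimage from Lemma 2. Since $\varphi$ is nondecreasing, Lemma 1(b) gives, for all $(i,j)\in E$ and $t\in\mathbb Z$,

$$F_j(t+d_{ij})=\varphi\big(G_j(t+d_{ij})\big)\le\varphi\big(G_i(t)\big)=F_i(t).$$

By Lemma 1(a), $x\in P(\text{direct+})$. ∎
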